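\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{When Are Dynamic Gains Necessary in Bilateral Teleoperation? A Flatness Theorem for Identical Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gains that grow with the robot velocities can give a bilateral teleoperator the global estimate of a stable linear system: initial errors decay exponentially, and the user and environment forces enter through a convolution with a decaying exponential. This paper determines when constant-gain, force-reflecting control can do the same for identical revolute master and slave arms with any number of joints. It can, in suitable generalized coordinates, if and only if the inertia matrix is a flat Riemannian metric. For a non-flat arm, no force-reflecting controller with a subquadratic response to speed achieves even global exponential decay with a gain linear in the integral of the force. The reason is that every non-flat arm has periodic motions which balance a certain constant torque, with either sign, up to an arbitrarily small mean residual. The proof uses weak KAM theory and the Burago--Ivanov theorem. Conversely, a memoryless controller whose gain grows linearly with speed achieves the convolution estimate for all revolute arms under time-varying delays with a known bound.
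\end{abstract}

\section{Introduction}

A bilateral teleoperator must keep two robots together while a human and an environment push them apart. Neither source of force has a dependable model, so a useful guarantee should bound the position error in terms of the forces alone. For a stable linear system, such a bound is the sum of an exponential transient and a convolution of the input. Robots, however, also experience Coriolis and centrifugal torques, which grow quadratically with speed.

Damping injection stabilizes teleoperators with constant gains. Proportional-Derivative plus damping~\cite{Lee} and Proportional plus damping~(P+d)~\cite{Nuno08,Nuno09} controllers tolerate delays, keep the errors bounded when the user and environment are passive, and synchronize the robots in free motion. For a single robot, constant gains yield exponential convergence from bounded sets of initial conditions~\cite{Wen}.

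Input-to-state stability~(ISS) dispenses with the passivity assumption~\cite{Polushin}. Yang, Constantinescu and Shi~\cite{Yang} obtain global exponential ISS through dynamic interconnection and damping injection. Their gains grow with the square of the speed in order to dominate the Coriolis terms in a Lyapunov analysis. Their work leaves open whether dynamic gains are required by the robots or only by the analysis.

This paper answers the question for identical revolute master and slave arms. The property studied is the convolution estimate, which follows from any global Lyapunov function with the usual quadratic bounds, including the delay-free function in~\cite{Yang}. Theorem~\ref{th:lock} shows that every arm whose inertia metric is not flat has a \emph{locking direction}: by moving periodically, the arm can resist a constant torque of either sign in that direction, with arbitrarily little help on average. Theorem~\ref{th:no} deduces that no force-reflecting controller with a subquadratic response to speed achieves the estimate for such arms. This covers P+d control with any gains. Theorem~\ref{th:yes} shows that a gain linear in the speed suffices for all revolute arms, with delays of known bound and without proxies. Hence P+d control in suitable coordinates achieves the estimate exactly when the arms are flat (Corollary~\ref{co:iff}).

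The closest negative results concern particular examples. Angeli, Sontag and Wang~\cite{Angeli} exhibit a PD-controlled robot with a prismatic joint that is not ISS. Zhao, Zhu and Guo~\cite{Zhao} construct a robot model that no PID controller with scalar gains regulates globally. Flatness is known to characterize the robots that a change of coordinates makes linear~\cite{Bedrossian}; here it is derived from a stability estimate. The closest geometric results obtain integrability from $n$ independent $C^2$ first integrals~\cite{Sorrentino}, or equate the absence of conjugate points with a continuous foliation by invariant Lagrangian graphs~\cite{AABZ}. The argument below starts from less, namely a Lipschitz label defined only on the action-minimizing trajectories. Its main task is to show that no other trajectories exist.

\section{Preliminaries}

\subsection{System Dynamics}

The gravity-compensated master and slave obey
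\begin{equation}\label{eq:dyn}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\tau_i+u_i,\qquad i=m,s,
\end{equation}
where $q_i\in\R^n$ are the joint angles, $\tau_i$ are the control torques, and $u_m$, $u_s$ are the user and environment torques. As in~\cite{Yang}, the error $e=q_m-q_s$ is not reduced modulo $2\pi$. The dynamics have the following properties.
\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is smooth, symmetric and $2\pi$-periodic in each angle, and $0\prec\lambda_1I\preceq M_i\preceq\lambda_2I$.
\item $C_i$ is formed from the Christoffel symbols of $M_i$, so $\dot M_i-2C_i$ is skew-symmetric.
\item $|C_i(q,v)w|\le\bar c\,|v||w|$ for some $\bar c\ge0$.
\end{enumerate}
The first assumption below holds throughout, and the second only where stated.
\begin{enumerate}[label=A.\arabic*]
\item The signals sent by robot $i$ arrive with a measurable delay $0\le d_i(t)\le\bar d$.
\item The arms are identical: $M_m=M_s=M$.
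\end{enumerate}

An inertia matrix $M$ is a Riemannian metric on $\T^n=\R^n/2\pi\mathbb{Z}^n$. It is \emph{flat} if its curvature tensor vanishes. \emph{Admissible coordinates} are given by a diffeomorphism $\chi$ of $\R^n$ for which $\chi(q)-q$ is periodic. They preserve the form~\eqref{eq:dyn} and P.1--P.3, and they change the sizes of errors, velocities and torques by bounded factors. A flat torus is a quotient of Euclidean space by a lattice of translations. Therefore, $M$ is flat if and only if it is constant in some admissible coordinates.

\subsection{Input-to-State Stability}

Let $x=(\dot q_m,\dot q_s,e)$ and $u=(u_m,u_s)$. The size $|\xi|$ of the initial data $\xi$ is the supremum of $|x|$ on $[-\bar d,0]$ plus the norm of the initial controller state, if there is one.
\begin{enumerate}[label=D.\arabic*]
\item The teleoperator is \emph{exponentially ISS in convolution form} if there are $K,\kappa>0$ such that all solutions satisfy
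\begin{equation*}
|x(t)|\le Ke^{-\kappa t}|\xi|+K\int_0^te^{-\kappa(t-\theta)}|u(\theta)|\,d\theta .
\end{equation*}
\item It is \emph{exponentially integral ISS with linear gain} if there are $K,\kappa>0$ such that all solutions satisfy
\begin{equation*}
|x(t)|\le Ke^{-\kappa t}|\xi|+K\int_0^t|u(\theta)|\,d\theta .
\end{equation*}
\end{enumerate}
D.1 implies both D.2 and the usual ISS bound in terms of $\sup|u|$. The positive results below establish D.1, and the negative results exclude D.2.

For a static controller without delays, suppose that a $C^1$ function $V$ of the positions and velocities satisfies, globally and with positive constants,
\begin{equation}\label{eq:V}
\begin{gathered}
a_1|x|^2\le V\le a_2|x|^2,\qquad|\partial V/\partial\dot q_i|\le a_3|x|,\\
\dot V\le-a_4|x|^2\quad\text{when }u=0 .
\end{gathered}
\end{equation}
Then $\frac{d}{dt}\sqrt V\le-\frac{a_4}{2a_2}\sqrt V+K|u|$ for some $K$, and D.1 follows. The function in~\cite[Theorem~1]{Yang} satisfies~\eqref{eq:V}.

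\subsection{Action-Minimizing Curves}

Let $L(q,v)=\frac12v^\tr M(q)v$. Given a \emph{class} $c\in\R^n$ and a number $\alpha(c)$, the action of a curve $\gamma:[a,b]\to\T^n$ is
\begin{equation*}
A_c(\gamma)=\int_a^b\big[L(\gamma,\dot\gamma)-c^\tr\dot\gamma+\alpha(c)\big]dt .
\end{equation*}
Let $A_c^t(y,q)$ be the least action of a curve of duration $t$ from $y$ to $q$. For $U:\T^n\to\R$, the \emph{defect} of $\gamma$ for the pair $(c,U)$ is
\begin{equation*}
A_c(\gamma)+U(\gamma(a))-U(\gamma(b)).
\end{equation*}
Defects add under concatenation. Let $\U_c$ be the set of functions $U$ for which all defects are nonnegative. A curve is \emph{calibrated} by $U\in\U_c$ if all its segments have zero defect.

The analysis uses two known theorems.
\begin{enumerate}[label=T.\arabic*]
\item \cite{Fathi97,Fathi98} There is a unique function $\alpha$ such that, for all $c$ and $y$, $A_c^t(y,\cdot)$ converges uniformly as $t\to\infty$ to a finite limit $B_c(y,\cdot)$. The function $\alpha$ is convex. The limit belongs to $\U_c$, and every point of $\T^n$ is the endpoint of a curve on $(-\infty,0]$ that it calibrates.
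\item \cite{BI} A smooth Riemannian metric on $\T^n$ without conjugate points is flat.
\end{enumerate}

Fix this $\alpha$. Time reversal shows that it is even. Because $A_c^t$ stays bounded, P.1 gives $|c|^2/(2\lambda_2)\le\alpha(c)\le|c|^2/(2\lambda_1)$.

The lift to $\R^n$ of a calibrated curve minimizes $\int(L+\alpha(c))dt$ between its endpoints over all durations. It is therefore a shortest geodesic with $L=\alpha(c)$. In particular, \emph{calibrated curves have no corners}, and their velocities satisfy
\begin{equation}\label{eq:size}
\lambda_1|v|\le|c|\le\lambda_2|v|.
\end{equation}
Testing on straight segments shows that the members of $\U_c$ are uniformly Lipschitz for bounded $c$. Thus the pairs $(c,U)$ with $|c|\le R$ and $U\in\U_c$ form a compact set modulo additive constants.

\section{Main Result}

This section first shows that curvature allows an arm to resist a constant torque. It then derives the consequences for constant gains and for dynamic gains.

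\subsection{Locking Directions}

Consider one arm with inertia $M$. A \emph{motion} is a $C^1$, piecewise $C^2$ curve $\gamma$. It requires the torque
\begin{equation*}
\E(\gamma)=M(\gamma)\ddot\gamma+C(\gamma,\dot\gamma)\dot\gamma .
\end{equation*}
The arm \emph{holds $f\ne0$ within $\delta$} if some motion, periodic on $\T^n$ with a period $S$, satisfies
\begin{equation}\label{eq:hold}
\frac1S\int_0^S|\E(\gamma)-f|\,dt\le\delta|f|.
\end{equation}
Replacing $\gamma(t)$ by $\gamma(\nu t)$ multiplies the torque by $\nu^2$, so this property depends only on $f/|f|$. A unit vector $f$ is a \emph{locking direction} if the arm holds both $f$ and $-f$ within every $\delta>0$. An arm with constant inertia has none, because $\E(\gamma)$ then has zero mean.

The unforced flow $\phi_t$ acts on the states $z=(q,v)\in\T^n\times\R^n$. It preserves $L$ and the measure $d\mu=\det M(q)\,dq\,dv$. By Poincar\'e's theorem, almost every state is recurrent in both time directions.

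Call $z$ a \emph{$c$-ray} if its past trajectory is calibrated by some $U\in\U_c$. By T.1, there is a $c$-ray at every $q$ for every $c$. By compactness, the pairs $(z,c)$ for which $z$ is a $c$-ray form a closed set. A \emph{$c$-limit} is an accumulation point, as $t\to-\infty$, of the trajectory of a $c$-ray.

Parts (a) and (b) of the first lemma are standard properties of the Aubry set. Part (c) borrows Mather's idea of minimizing with a time-dependent class~\cite{Mather}.

\begin{lemma}\label{le:transfer}
Let $z=(q,v)$ be a $c$-limit.
\begin{enumerate}[label=(\alph*)]
\item Every $U\in\U_c$ calibrates the whole trajectory of $z$.
\item The only $c$-ray at $q$ is $z$.
\item For every $c'$-limit $z'$, there are motions $\gamma_N$ on $[0,N]$ with $\E(\gamma_N)=(c'-c)/N$ whose initial and final states converge to $z$ and $z'$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a $c$-ray whose past accumulates at $z$. The defects for two members of $\U_c$ differ by a bounded amount. Hence this past has finite total defect for every $U\in\U_c$. The defect on receding time windows then tends to zero, which proves (a).

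The past of any $c$-ray at $q$, followed by the future of $z$, is calibrated. It has no corner, which proves (b).

For (c), note that the original ray has arbitrarily long segments whose two endpoints tend to $q$. Their actions tend to zero by calibration. Closing them at $q$ with short straight segments gives
\begin{equation}\label{eq:B}
B_c(q,q)\le0 .
\end{equation}

Write $z'=(q',v')$ and $c_N(t)=c+t(c'-c)/N$. Let $\gamma_N$ minimize
\begin{equation*}
\int_0^N\big[L(\gamma,\dot\gamma)-c_N(t)^\tr\dot\gamma\big]dt
\end{equation*}
among the curves on $\T^n$ from $q$ to $q'$. A smooth minimizer exists by Tonelli's theorem, and its Euler--Lagrange equation is $\E(\gamma_N)=(c'-c)/N$.

On every unit time interval, comparison with a straight segment bounds $\int L\,dt$ independently of $N$. Since $|\frac{d}{dt}\sqrt{2L}|\le|\E|/\sqrt{\lambda_1}$, the speeds and accelerations are uniformly bounded. Every subsequence therefore has a further subsequence that converges locally in $C^1$ to a curve $\gamma$ on $[0,\infty)$.

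Because $c_N\to c$ locally uniformly, $A_c(\gamma|_{[0,t]})=A_c^t(q,\gamma(t))$ for all $t$. The defect of this segment for $U=B_c(q,\cdot)$ is thus
\begin{equation*}
A_c^t(q,\gamma(t))-B_c(q,\gamma(t))+B_c(q,q).
\end{equation*}
It is nonnegative and nondecreasing in $t$. By T.1 and~\eqref{eq:B}, its limit is at most zero, so $U$ calibrates $\gamma$. By (a), $U$ also calibrates the past of $z$. The concatenation has no corner, so $\dot\gamma(0)=v$. Hence the initial states converge to $z$.

This argument used only (a) and~\eqref{eq:B}. By time reversal, both hold for $(q',-v')$ and the class $-c'$. Applying the argument to the reversed minimizers shows that the final states converge to $z'$.
\end{proof}

A constant torque thus changes the class. If a much smaller effort can undo the change, the arm holds that torque. The next lemma makes this precise, using an effort distance similar to the one in strong chain recurrence~\cite{Easton}.

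\begin{lemma}\label{le:lip}
Suppose that the arm has no locking direction. For each $R$ there is $K_R$ such that
\begin{equation}\label{eq:lip}
|c-c'|\le K_R|v-v'|
\end{equation}
whenever $(q,v)$ is a $c$-ray, $(q,v')$ is a $c'$-ray, and $|c|,|c'|\le R$.
\end{lemma}

\begin{proof}
By compactness of the unit sphere, there is $\delta>0$ such that no $f$ has both $f$ and $-f$ held within $\delta$.

Let $\rho(z,z')$ be the infimum of the effort $\int|\E(\gamma)|dt$ over all motions from $z$ to $z'$, of any duration. It obeys the triangle inequality. Adding a cubic polynomial to a motion segment moves its end states by prescribed amounts. For bounded amounts, this \emph{patch} changes the torque by at most a constant times their size.

Let $z,z'$ lie in a bounded set. Take a recurrent state $y$ near $z$ and a time $t\ge2$ with $\phi_ty$ near $y$. Patch the first and last unit intervals of this free trajectory so that it runs from $z$ to $z'$. The effort is at most $K(|z-y|+|\phi_ty-z'|)$, with $K$ depending only on the bounded set. Letting $y$ and $\phi_ty$ tend to $z$ gives
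\begin{equation}\label{eq:rho}
\rho(z,z')\le K|z-z'|.
\end{equation}
In particular, $\rho$ is continuous.

For $s>0$, free motion gives $\rho(z,\phi_sz)=0$. For recurrent $y$, $\rho(\phi_sy,y)\le\rho(\phi_ty,y)\to0$ along the return times. By continuity, $\rho(\phi_sz,z)=0$ for every $z$. Thus $\rho$ vanishes in both directions between a state and any accumulation point of its past.

Let $z$ and $z'$ now be such accumulation points for the two rays in the statement. By~\eqref{eq:rho}, both $\rho(z,z')$ and $\rho(z',z)$ are at most $K|v-v'|$. Suppose that $K|v-v'|<\delta|c-c'|$. Fix a motion from $z'$ to $z$, of some duration $S$, with effort $J<\delta|c-c'|$.

Patch this motion so that it joins the final state of $\gamma_N$ in Lemma~\ref{le:transfer}(c) to the initial state of $\gamma_N$. The two pieces form a motion of period $N+S$. With $f_N=(c'-c)/N$ and $N$ large,
\begin{equation*}
\begin{aligned}
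\int_0^{N+S}|\E-f_N|\,dt&\le J+o(1)+S|f_N|\\
&<\delta|c-c'|\le\delta(N+S)|f_N|.
\end{aligned}
\end{equation*}
So the arm holds $c'-c$ within $\delta$. Exchanging the two rays shows that it also holds $c-c'$ within $\delta$, a contradiction. Hence~\eqref{eq:lip} holds with $K_R=K/\delta$.
\end{proof}

In the absence of locking directions, each ray therefore has a unique class $h(q,v)$. Rays with nearly equal classes might still meet at a large angle. The next lemma shows that this is rare. Let $Z(R,\eta,r)$ be the compact set of rays $(q,v)$ for which some ray $(q,v')$ satisfies
\begin{equation}\label{eq:Z}
|h|,|h'|\le R,\qquad|h-h'|\le r,\qquad|v-v'|\ge\eta,
\end{equation}
where $h$ and $h'$ are the two classes.

\begin{lemma}\label{le:rare}
If the arm has no locking direction, then $\mu(Z(R,\eta,r))=o(r)$ as $r\to0$, for all $R,\eta>0$.
\end{lemma}

\begin{proof}
Fix $R,\eta$ and write $Z_r=Z(R,\eta,r)$. Let $\mathcal R$ be the set of backward recurrent rays with $|h|\le R$. It has finite measure and contains almost all of $Z_r$. Each $z\in\mathcal R$ is an $h(z)$-limit, so $\mathcal R$ is invariant by Lemma~\ref{le:transfer}(a).

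Let $\varphi_r(z)$ be the upper limit, as $T\to\infty$, of the fraction of $[0,T]$ that $\phi_tz$ spends in $Z_r$. Invariance of $\mu$ and Fatou's lemma give
\begin{equation}\label{eq:freq}
\mu(Z_r)\le\int_{\mathcal R}\varphi_r\,d\mu .
\end{equation}

There is $\beta>0$ with the following property. If the rays $(q,v)$ and $(q,v')$ satisfy~\eqref{eq:Z} for some $r$, and $(c',U')$ calibrates the past of the second, then the free trajectory from $(q,v)$ has defect at least $2\beta$ on $[0,1]$ for $(c',U')$. Otherwise, compactness would produce a calibrated curve with a corner.

For each pair $(c',U')$ with $|c'|\le R$ and $U'\in\U_{c'}$, regard the defect of a free trajectory on $[0,2]$ as a function of its initial state in $\mathcal R$. These functions form a totally bounded family in the supremum norm. Split the pairs into finitely many groups, say $J$, within which the functions differ by at most $\beta$.

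Fix $z\in\mathcal R$ and $c=h(z)$. From each group that contains a pair with $|c'-c|\le r$, select one such pair. If $\phi_tz$ visits $Z_r$ during $[k,k+1]$, then some selected pair has defect at least $\beta$ on $[k,k+2]$.

On the other hand, the trajectory is calibrated in class $c$, its speed is bounded, and $\alpha$ is locally Lipschitz. Its defect on $[0,T]$ for each selected pair is therefore at most $K(rT+1)$, with $K$ depending only on $R$. Each instant lies in at most two of the intervals $[k,k+2)$. Counting the integers $k$ gives
\begin{equation}\label{eq:dom}
\varphi_r(z)\le 2JKr/\beta .
\end{equation}

Finally, $\varphi_r(z)=0$ for all sufficiently small $r$. If not, the trajectory of $z$ visits $Z_r$ for arbitrarily small $r$. In the limit, a state $(q,v)$ in its closure shares its position with a $c$-ray $(q,v')$, where $|v-v'|\ge\eta$. Since $z$ is backward recurrent, $(q,v)$ is a $c$-limit. This contradicts Lemma~\ref{le:transfer}(b).

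Thus $\varphi_r/r$ is bounded by~\eqref{eq:dom} and tends to zero pointwise. Dominated convergence in~\eqref{eq:freq} completes the proof.
\end{proof}

The following proposition, which involves no dynamics, shows that the last two lemmas leave no room for states that are not rays. Its second step is the projection argument of Federer and Fleming~\cite{FF}.

\begin{proposition}\label{pr:fill}
Let $G\subset\R^n$ be closed. Let $h:G\to\R^n$ be onto and Lipschitz on bounded sets, with $\lambda_1|v|\le|h(v)|\le\lambda_2|v|$. Let $Z(R,\eta,r)$ be the set of $v\in G$ for which some $v'\in G$ satisfies~\eqref{eq:Z}. If
\begin{equation}\label{eq:small}
\liminf_{r\to0}\ r^{-1}\operatorname{vol}Z(R,\eta,r)=0
\end{equation}
for all rational $R,\eta>0$, then $G=\R^n$.
\end{proposition}

\begin{proof}
Chains have coefficients in $\mathbb{Z}_2$, and homology is reduced. The symbol $E^\varepsilon$ denotes the open $\varepsilon$-neighborhood of $E$, and $\Hm^k$ denotes Hausdorff measure.

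\emph{Step 1: choice of a grid.} For $y\in[0,1]^n$, the grid of level $l\ge0$ is the cubical complex with vertices $y+2^{-l}\mathbb{Z}^n$. Let $Y$ be a finite subcomplex of dimension $j\ge1$, with a fixed position relative to $y$, and let $\eta>0$ be rational. Subdivide $Y$ to level $k>l$. Call a $j$-cell $Q$ of the subdivision \emph{wide} if $\operatorname{diam}h^{-1}(Q)\ge2\eta$, and set
\begin{equation*}
S_k=\sum_{Q\text{ wide}}\Hm^{j-1}\big(h^{-1}(\partial Q)\big).
\end{equation*}
For a sufficiently large fixed $R$, the preimage of every wide cell lies in $Z^k=Z(R,\eta,\sqrt n\,2^{-k})$.

The boundaries $\partial Q$ lie in $O(2^k)$ planes $\{c:\pi c=\pi y+b\}$, where $\pi$ projects onto $n-j+1$ coordinates and $b$ does not depend on $y$. For each plane, the coarea formula for a Lipschitz extension of $\pi h$ gives
\begin{equation*}
\int_{[0,1]^n}\Hm^{j-1}\big(Z^k\cap\{\pi h=\pi y+b\}\big)dy\le K\operatorname{vol}Z^k .
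\end{equation*}
The cells have bounded overlap. Hence $S_k$ is bounded by a function of $y$ whose integral is $O(2^k\operatorname{vol}Z^k)$. By~\eqref{eq:small}, monotonicity in $r$ and Fatou's lemma,
\begin{equation}\label{eq:Sk}
\liminf_{k\to\infty}S_k=0
\end{equation}
for almost every $y$. There are countably many choices of $Y$ and $\eta$. Fix one $y$ for which~\eqref{eq:Sk} holds for all of them.

\emph{Step 2: filling small cycles.} Let $E$ be compact and nonempty, $1\le j\le n$, and $\ell=\varepsilon/(2\sqrt n)$. Suppose that
\begin{equation}\label{eq:alt}
\operatorname{diam}E<\varepsilon/2\quad\text{or}\quad\Hm^{j-1}(E)<2^{-n}\ell^{j-1}.
\end{equation}
The claim is that, for some $\varepsilon'\in(0,\varepsilon/2)$, every $(j-1)$-cycle in $E^{\varepsilon'}$ bounds in $E^\varepsilon$.

In the first case, the cycle lies in a ball contained in $E^\varepsilon$. In the second case $j\ge2$, and the projections of $E$ onto the coordinate $(j-1)$-planes have total measure less than $\ell^{j-1}$. By averaging, some translate of the $(n-j+1)$-skeleton of a grid of side $\ell$ misses $E$. It also misses $E^{\varepsilon'}$ for small $\varepsilon'$.

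The complement of this skeleton deformation retracts onto the $(j-2)$-skeleton of the dual grid, moving points by at most $\sqrt n\,\ell=\varepsilon/2$. The cycle is thereby carried, within $E^\varepsilon$, into an open subset of a polyhedron of dimension $j-2$. It bounds there.

\emph{Step 3: lifting the grid.} The claim is that, for every finite subcomplex $Y$ and rational $\varepsilon>0$, there is a chain map $\Phi$ from the cellular chains of $Y$ to the singular chains of $\R^n$ which sends vertices to points and satisfies
\begin{equation}\label{eq:supp}
\operatorname{supp}\Phi(Q)\subset h^{-1}(Q)^\varepsilon\quad\text{for every cell }Q.
\end{equation}
The proof is by induction on $j=\dim Y$. For $j=0$, the claim holds because $h$ is onto.

For $j\ge1$, apply~\eqref{eq:Sk} with $\eta=\varepsilon/4$. It yields a subdivision in which $E=h^{-1}(\partial Q)$ satisfies~\eqref{eq:alt} for every $j$-cell $Q$. Take a common $\varepsilon'$ from Step~2 for these finitely many cells. The induction hypothesis defines $\Phi$ on the $(j-1)$-skeleton of the subdivision with tolerance $\varepsilon'$. Define $\Phi(Q)$ to be a filling of the cycle $\Phi(\partial Q)$ from Step~2. Composition with the subdivision chain map proves the claim.

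\emph{Step 4: degree.} Suppose that $v_0\notin G$. Let $Q_0$ be a cube, made of cells of level zero, whose interior contains $\{|c|\le\lambda_2(|v_0|+3)\}$. Extend the restriction of $h$ to $h^{-1}(Q_0)$ to a Lipschitz map $\tilde h$ on $\R^n$. For small $\varepsilon<1$, the set $h^{-1}(Q_0)^\varepsilon$ misses $v_0$, and $\tilde h$ has no zero on
\begin{equation*}
O=h^{-1}(Q_0)^\varepsilon\cap\{|v|>1\}.
\end{equation*}

Take $\Phi$ from Step~3. The cycle $\Gamma=\Phi(\partial Q_0)$ lies in $O$ and misses the ball $\{|v|\le|v_0|+1\}$. It bounds $\Phi(Q_0)$, so its winding number modulo two vanishes about every point outside $h^{-1}(Q_0)^\varepsilon$. In particular, it vanishes about $v_0$, and hence throughout the ball.

The winding number thus vanishes about every point outside $O$. By Alexander duality~\cite{Munkres}, $\Gamma$ bounds in $O$. Therefore $\tilde h(\Gamma)$ bounds in $\R^n\setminus\{0\}$.

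However, by~\eqref{eq:supp}, $\tilde h\circ\Phi$ sends each cell into a convex $O(\varepsilon)$-neighborhood of that cell. For small $\varepsilon$, the acyclic carrier theorem~\cite{Munkres} makes $\tilde h(\Gamma)$ homologous to $\partial Q_0$ in $\R^n\setminus\{0\}$. Since $\partial Q_0$ does not bound there, this is a contradiction.
\end{proof}

\begin{theorem}\label{th:lock}
Every arm that satisfies P.1--P.2 and whose inertia metric is not flat has a locking direction.
\end{theorem}

\begin{proof}
Suppose that there is none. The set $G_q$ of velocities of rays at $q$ is closed. The map $h(q,\cdot):G_q\to\R^n$ is onto by T.1, is Lipschitz on bounded sets by Lemma~\ref{le:lip}, and satisfies~\eqref{eq:size}. Lemma~\ref{le:rare}, Fubini's theorem and Fatou's lemma give~\eqref{eq:small} for almost every $q$, simultaneously for all rational $R,\eta$.

By Proposition~\ref{pr:fill}, $G_q=\R^n$ for almost every $q$. The set of rays is closed, so every state is a ray. Hence every geodesic segment of the lifted metric on $\R^n$ is shortest, and there are no conjugate points. By T.2, the metric is flat.
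\end{proof}

\subsection{Teleoperation With Constant Gains}

A controller is any causal system that generates $\tau_m$ and $\tau_s$ from the robot positions and velocities. It may have internal states and delays. Call it \emph{force-reflecting and subquadratic} if there is $K_0>0$ such that the following hold.
\begin{enumerate}[label=C.\arabic*]
\item For every $F\in\R^n$ there are initial data $\xi_F$ with both robots at rest, $|\xi_F|\le K_0|F|$ and $|e(0)|\ge|F|/K_0$. From $\xi_F$, the controller applies $\tau_s=-\tau_m=F$ as long as the robots are held still.
\item Fix $T>0$. Start from $\xi_F$ with $|F|\le\omega^2$, and let the robots follow any motions on $[0,T]$ with speeds at most $\omega$. Then the torques are defined on $[0,T]$ and
\begin{equation*}
\sup_{[0,T]}\big(|\tau_m+F|+|\tau_s-F|\big)=o(\omega^2)
\end{equation*}
as $\omega\to\infty$, uniformly in $F$ and in the motions.
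\end{enumerate}

\begin{remark}
The P+d controller
\begin{equation}\label{eq:Pd}
\tau_i=-P\big(q_i-q_j(t-d_j(t))\big)-D_i\dot q_i,\qquad j\ne i,
\end{equation}
with nonsingular $P$ satisfies C.1 with $F=Pe(0)$, and C.2 with the bound $O(\omega)$. By Gronwall's inequality, this bound holds for every controller with globally Lipschitz retarded dynamics and output, provided that the data $\xi_F$ are equilibria of the controller. The controllers in~\cite{Yang}, with or without proxies, are examples once their gains are frozen at equal values on both sides.
\end{remark}

\begin{theorem}\label{th:no}
Assume A.2, and let $M$ be non-flat. Then no controller satisfying C.1--C.2 gives the teleoperator~\eqref{eq:dyn} property D.2, or property D.1, even without delays.
\end{theorem}

\begin{proof}
Suppose that D.2 holds. Choose $T$, and then $\delta>0$, so that
\begin{equation}\label{eq:choice}
KK_0e^{-\kappa T}+2K\delta T\le\frac1{2K_0}.
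\end{equation}
Theorem~\ref{th:lock} provides a unit vector $f$ and periodic motions $\gamma_m$, $\gamma_s$ that hold $f_m=-f$ and $f_s=f$ within $\delta$.

For large $\nu$, start from $\xi_F$ with $F=\nu^2f$. Translate a lift of $\gamma_i$ by a vector in $2\pi\mathbb{Z}^n$ so that it begins within a bounded distance of $q_i(0)$. Precede it by a cubic segment of unit duration from the rest state $(q_i(0),0)$ to its initial state. The resulting motion $\tilde\gamma_i$ has speed and torque bounds independent of $\nu$.

Set $q_i(t)=\tilde\gamma_i(\nu t)$ on $[0,T]$, let $\tau_i$ be the response of the controller, and define $u_i=\E(q_i)-\tau_i$. This is a solution of the closed loop. Its speeds are $O(\nu)$, so C.2 gives $\tau_i=\nu^2f_i+o(\nu^2)$. By~\eqref{eq:hold},
\begin{equation*}
\begin{aligned}
\int_0^T|u_i|\,dt&\le\nu\int_0^{\nu T}|\E(\tilde\gamma_i)-f_i|\,dt+o(\nu^2)\\
&\le\nu^2\delta T+o(\nu^2).
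\end{aligned}
\end{equation*}
Then D.2 and~\eqref{eq:choice} give $|e(T)|\le\nu^2/(2K_0)+o(\nu^2)$. But the robots travel only a distance $O(\nu)$, so C.1 gives $|e(T)|\ge\nu^2/K_0-O(\nu)$. These bounds are incompatible for large $\nu$.
\end{proof}

\begin{corollary}
For identical non-flat arms, the delay-free P+d teleoperator with nonsingular $P$ has no global Lyapunov function satisfying~\eqref{eq:V}, whatever its gains.
\end{corollary}

\begin{proof}
Such a function would imply D.1.
\end{proof}

\subsection{Teleoperation With Dynamic Gains}

The arms may now differ. Consider the memoryless controller
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\tau_i&=-k_i\big[\dot q_i+\sigma\big(q_i-q_j(t-d_j(t))\big)\big],\\
k_i&=k_0+k_1|\dot q_i|,
\end{aligned}
\end{equation}
where $i,j\in\{m,s\}$, $j\ne i$, and $\sigma,k_0>0$. It modulates the interconnection and the damping together, as in~\cite{Yang}, but with a linear gain and no proxies. The sliding variables $s_i=\dot q_i+\sigma(q_i-q_j)$ of~\cite{Yang} obey
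\begin{equation}\label{eq:s}
M_i\dot s_i+C_is_i=-k_is_i+g_i+u_i,
\end{equation}
where
\begin{equation*}
g_i=-k_i\sigma\int_{t-d_j}^t\dot q_j\,d\theta+\sigma M_i(\dot q_i-\dot q_j)+\sigma C_i(q_i-q_j).
\end{equation*}

\begin{theorem}\label{th:yes}
Let $\Lambda=\sqrt{\lambda_2/\lambda_1}$, and select the gains so that
\begin{equation}\label{eq:gain}
\varepsilon:=2\sigma\bar d\,e^{\sigma\bar d}+\frac{4\sigma\lambda_2}{k_0}+\frac{\bar c}{k_1}\le\frac1{8\Lambda}.
\end{equation}
Here $k_1>0$, except that $k_1=0$ is allowed, with the last term omitted, if $\bar c=0$. Then the teleoperator~\eqref{eq:dyn} with the control~\eqref{eq:ctrl} has property D.1 with $\kappa=\sigma$, uniformly over all delays satisfying A.1.
\end{theorem}

\begin{proof}
Define
\begin{equation*}
\begin{aligned}
X(t)&=\sup_{-\bar d\le\theta\le t}e^{\sigma\theta}\max\big(|s_m(\theta)|,|s_s(\theta)|,\sigma|e(\theta)|\big),\\
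W(t)&=\int_0^te^{\sigma\theta}|u(\theta)|\,d\theta .
\end{aligned}
\end{equation*}
Fix $t$ in the interval of existence. Then $|\dot q_i(\theta)|\le2X(t)e^{-\sigma\theta}$ on $[-\bar d,t]$. By P.1 and P.3, $|g_i(\theta)|\le k_i\varepsilon X(t)e^{-\sigma\theta}$ on $[0,t]$.

Let $Y_i=e^{\sigma\theta}(s_i^\tr M_is_i)^{1/2}$. Where $Y_i>0$, set $b_i=k_i|s_i|^2/(s_i^\tr M_is_i)$, so that $b_i\ge k_0/\lambda_2\ge2\sigma$. Property P.2 and~\eqref{eq:s} yield
\begin{equation*}
\dot Y_i\le-\frac{b_i}2\Big(Y_i-2\sqrt{\lambda_2}\,\varepsilon X(t)\Big)+\frac{e^{\sigma\theta}|u|}{\sqrt{\lambda_1}}.
\end{equation*}
The first term is nonpositive whenever $Y_i\ge2\sqrt{\lambda_2}\,\varepsilon X(t)$. Therefore, on $[0,t]$,
\begin{equation*}
e^{\sigma\theta}|s_i(\theta)|\le\Theta:=\Lambda X(0)+2\Lambda\varepsilon X(t)+W(t)/\lambda_1 .
\end{equation*}
Integration of $\dot e=-2\sigma e+s_m-s_s$ then gives $\sigma e^{\sigma\theta}|e(\theta)|\le X(0)+2\Theta$. Hence $X(t)\le X(0)+2\Theta$. Since $4\Lambda\varepsilon\le1/2$,
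\begin{equation*}
X(t)\le2(1+2\Lambda)X(0)+4W(t)/\lambda_1 .
\end{equation*}
This excludes finite escape. The variables $(s_m,s_s,\sigma e)$ are an invertible linear function of $x$, so D.1 follows.
\end{proof}

\begin{remark}
The bound $o(\omega^2)$ in C.2 cannot be relaxed to $O(\omega^2)$. Set $k_1=0$ in~\eqref{eq:ctrl} and add the model-based term $C_i\dot q_i$ to $\tau_i$. This controller satisfies C.1 and the relaxed C.2, and it removes both terms containing $C_i$ from~\eqref{eq:s}. The proof above, with $Y_i=e^{\sigma\theta}|s_i|$, gives D.1 when the first two terms in~\eqref{eq:gain} sum to at most $1/(8\Lambda^2)$.
\end{remark}

\begin{corollary}\label{co:iff}
For identical arms satisfying P.1--P.3, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The inertia metric is flat.
\item For every $\bar d$, some P+d controller in some admissible coordinates achieves D.1 for all delays satisfying A.1.
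\item For some delays satisfying A.1, a controller that satisfies C.1--C.2 in some admissible coordinates achieves D.2.
\end{enumerate}
\end{corollary}

\begin{proof}
If (i) holds, choose admissible coordinates in which $M$ is constant, so that $\bar c=0$. Theorem~\ref{th:yes} with $k_1=0$ and small $\sigma$ gives (ii). P+d control satisfies C.1--C.2, so (ii) implies (iii). Flatness does not depend on the coordinates, so Theorem~\ref{th:no} shows that (iii) implies (i).
\end{proof}

\subsection{Discussion}

Flat arms are exceptional. The inertia of a serial arm does not depend on its first angle, so $\partial/\partial q_1$ is a Killing field. Killing fields on a flat torus are parallel and have constant length. Hence Theorem~\ref{th:no} applies whenever the moment of inertia about the base axis varies with the posture. It also applies to arms that are balanced about the base axis but have curvature elsewhere.

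The planar two-link arm shows the mechanism explicitly. It has $M_{11}=a+2b\cos q_2$ with $b>0$. Spinning the base at speed $\omega$ with the elbow at $\pm\pi/2$ requires exactly the torque $(0,\pm b\omega^2)$. Apply~\eqref{eq:Pd} without delays, with $P=pI$ and $D_i=kI$. Let the two bases spin together, with the slave elbow at $\pi/2$ and the master elbow at $2\pi N-\pi/2$. If $b\omega^2=(2N-1)\pi p$, this is a steady motion under the inputs $u_i=(k\omega,0)$, and
\begin{equation*}
|e|=\frac{b}{pk^2}\,|u_i|^2 .
\end{equation*}
The external torques only offset the damping, while the centrifugal torques keep the spring stretched. This example also rules out a gain linear in $\sup|u|$.

Theorem~\ref{th:no} concerns estimates with global constants, and its proof uses large errors and speeds. It does not conflict with exponential convergence from bounded sets. The proof is unchanged by viscous friction or bounded gravity torques, because both are $o(\nu^2)$. It also applies to different arms that share a locking direction, and to a single non-flat arm under PD control about a set point.

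\section{Conclusions}

For identical revolute arms, this paper has shown that P+d control in suitable coordinates is exponentially ISS in convolution form exactly when the inertia metric is flat. Any curvature creates a locking direction, which prevents every force-reflecting subquadratic controller from achieving exponential integral ISS with linear gain. A gain that grows linearly with speed achieves the convolution estimate for all revolute arms under time-varying delays with a known bound.

Three questions remain open here. The first is whether flatness is already forced by exponential ISS with a gain linear in $\sup|u|$, since the residual torque in Theorem~\ref{th:lock} is small only in the mean. The second is which flat arms achieve the estimate with P+d control in their original joint coordinates. The third is the exact criterion for dissimilar master and slave arms.

\end{document}
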